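# A Universal Lower Bound on the Asymptotic Coverage of Jackknife Empirical Likelihood for U-Statistics with a Fixed Square-Integrable Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wilks theorem of Garg, Mathew, Dewan and Kattumannil for the jackknife empirical likelihood (JEL) of three-sample U-statistics assumes a non-degenerate kernel and comparable sample sizes. We ask what can be guaranteed without these assumptions. Fix the populations and a kernel with finite, positive variance, and let all sample sizes tend to infinity. We prove that the JEL statistic exceeds $c$ with probability at most $\sqrt{2/(\pi c)}+o(1)$. The limiting bound does not depend on the number of samples, the dimension, the degree, the order of degeneracy or the sample-size ratios. In particular, a nominal 95% interval has asymptotic coverage of at least 59%.

When one of the degrees is at least two, a bounded kernel has coverage 81%, and its limiting tail is asymptotic to half of our bound as $c\to\infty$. For such degrees, the smallest critical value giving level $1-\alpha$ for every kernel lies between $(1-o(1))/(2\pi\alpha^2)$ and $2/(\pi\alpha^2)$ as $\alpha\to0$. For comparable sample sizes and all $c$ above an absolute constant, this example is exactly the worst among kernels with a nonzero Hoeffding projection of order one or two.

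**Keywords:** Jackknife empirical likelihood (JEL); Degenerate U-statistics; Coverage probability; Wiener chaos.

## 1. Introduction

Empirical likelihood (Owen, 1988, 1990) produces confidence regions without a parametric model. Its log-likelihood ratio usually has a chi-square limit, so that one table of critical values serves many problems.

Jing, Yuan and Zhou (2009) carried the method over to one- and two-sample U-statistics by applying it to jackknife pseudo-values. The resulting jackknife empirical likelihood (JEL) has been developed for vector U-statistics (Peng and Tan, 2018) and for differences of volumes under ROC surfaces (An and Zhao, 2018). Garg, Mathew, Dewan and Kattumannil (2024) proved a Wilks theorem for multivariate three-sample U-statistics of arbitrary degree. They assume a finite second moment, three nonzero first-order projections, and bounded sample-size ratios.

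Whether a projection vanishes depends on the unknown populations, so it matters what happens when the assumption fails. The jackknife variance is biased upwards (Efron and Stein, 1981), but this is a statement about its mean and does not give coverage. Existing work on degeneracy mostly changes the procedure. Sang and Dang (2020) split the sample, and Matsushita and Otsu (2021) modify JEL when a quadratic term is not negligible. Davezies, D'Haultfœuille and Guyonvarch (2025) construct tests for two-way clustered data that remain conservative under non-Gaussian limits. For exchangeable arrays, Le Minh (2026) computes the jackknife bias at every order of degeneracy and gives conditions for Gaussian inference. Drton and Xiao (2016) study related ratios, which arise from Wald tests at singular points. Their sharp upper bound for quadratic forms grows with the dimension. We know of no coverage guarantee for the unmodified JEL interval that holds at all orders of degeneracy.

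This paper proves such a guarantee for every fixed, non-constant, square-integrable kernel. It also shows that the bound on the error probability cannot be improved by more than a factor of two as the critical value grows. The main step is the inequality
$$P\big(|F|>t\|\nabla F\|\big)\le \frac{\sqrt{2/\pi}}{t}$$
for elements $F$ of a Wiener chaos of any positive order, together with a weighted version for unbalanced samples. Its proof uses the zero-counting argument by which Kane (2011) bounded the Gaussian surface area of polynomial threshold functions. That argument costs one factor of the degree. We recover exactly this factor from the eigenvalue equation for $F$, applied to $\log|F|$.

Section 2 states the results. Section 3 applies them to energy tests, Section 4 gives numerical values, and Section 5 lists what remains open. The proofs are in Appendices A–C.

## 2. Multi-sample multivariate U-statistics

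We allow any number $k$ of samples; the setting of Garg et al. is $k=3$. For $i=1,\dots,k$, let $\mathbf X_{i1},\dots,\mathbf X_{in_i}$ be a random sample from a distribution $P_i$ on $\mathbb R^q$, the samples being independent. Let $h$ be a kernel of degree $(m_1,\dots,m_k)$, with $m_i\ge1$, that is symmetric within each sample. Write $U$ for its U-statistic, and put $\theta=Eh$, $n=\sum n_i$ and $m=\sum m_i$. Our standing assumption is the following.

**(A)** The kernel $h$ and the distributions $P_1,\dots,P_k$ are fixed, $0<\operatorname{Var}h<\infty$, and $\min_i n_i\to\infty$.

Let $U^{(-ij)}$ be the $k$-sample U-statistic computed without $\mathbf X_{ij}$. Put $D_{ij}=U-U^{(-ij)}$ and $\|D\|^2=\sum_{i,j}D_{ij}^2$. For each $i$, $U$ is the average of the $U^{(-ij)}$, so $\sum_jD_{ij}=0$. The jackknife variance estimator of Arvesen (1969) is
$$\hat\sigma^2=\sum_{i=1}^k\frac{n_i-1}{n_i}\sum_{j=1}^{n_i}D_{ij}^2 .$$

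### 2.1. Multi-sample U-statistics: asymptotic results

A kernel is *canonical* if it is symmetric within samples and has mean zero in each argument separately. The Hoeffding decomposition reads
$$U-\theta=\sum_{\mathbf r\in\mathcal R}U(h_{\mathbf r}).$$
Here $\mathcal R$ is a nonempty set of vectors $\mathbf r=(r_1,\dots,r_k)\neq0$ with $0\le r_i\le m_i$. Each $h_{\mathbf r}$ is a nonzero canonical kernel of degree $\mathbf r$, free of the sample sizes, and $U(h_{\mathbf r})$ is its U-statistic. We call $h_{\mathbf r}$ a projection of order $|\mathbf r|=\sum r_i$.

Write $\mathbf n^{\mathbf r}=\prod n_i^{r_i}$ and $s_n=\max_{\mathbf r\in\mathcal R}\mathbf n^{-\mathbf r/2}$. Every sequence of sample sizes has a subsequence along which
$$\mathbf n^{-\mathbf r/2}/s_n\longrightarrow b_{\mathbf r}\in[0,1]\quad\text{for all }\mathbf r\in\mathcal R. \tag{2.1}$$
At least one $b_{\mathbf r}$ equals 1.

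Let $(\phi_{iu})_u$ be an orthonormal basis of the mean-zero functions in $L^2(P_i)$. A finitely supported array $\nu=(\nu_{iu})$ of nonnegative integers has *type* $\mathbf r$ if $\sum_u\nu_{iu}=r_i$ for all $i$. Form the product containing $\nu_{iu}$ copies of $\phi_{iu}$, each with its own argument, and average it over permutations within samples. Call the result $e_\nu$.

The $e_\nu$ of type $\mathbf r$ are an orthogonal basis of the square-integrable canonical kernels of degree $\mathbf r$. They satisfy $Ee_\nu^2=\nu!/\mathbf r!$, where the factorial of an array is the product of the factorials of its entries. Thus $h_{\mathbf r}=\sum_\nu\gamma_\nu e_\nu$ with $\sum\gamma_\nu^2\,\nu!<\infty$.

Let $H_0=1$, $H_1(x)=x$, $H_2(x)=x^2-1,\dots$ be the Hermite polynomials, and let $H_\nu(x)=\prod H_{\nu_{iu}}(x_{iu})$. For an array $\xi=(\xi_{iu})$ of independent standard normal variables, define
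$$F=\sum_{\mathbf r\in\mathcal R}b_{\mathbf r}\sum_{\nu\text{ of type }\mathbf r}\gamma_\nu H_\nu(\xi), \tag{2.2}$$
and define $\nabla F$ by differentiating term by term. Both series are orthogonal and converge in $L^2$, because $EH_\nu^2=\nu!$ and $E\|\nabla H_\nu\|^2=|\mathbf r|\,\nu!$.

**Theorem 2.1.** *Suppose that (A) and (2.1) hold.*

*(a) We have $\|\nabla F\|>0$ almost surely, and*
$$s_n^{-1}\Big(U-\theta,\ \|D\|,\ \max_{i,j}|D_{ij}|\Big)\xrightarrow{d}\big(F,\ \|\nabla F\|,\ 0\big).$$

*(b) There are positive integers $a_1,\dots,a_k,\Lambda$ such that $\sum_ia_ir_i=\Lambda$ whenever $b_{\mathbf r}>0$.*

Chaos limits for $U-\theta$ are classical (Rubin and Vitale, 1980), and part (a) adapts that argument to include the jackknife. With unbalanced samples, $F$ may mix chaoses of different orders. Part (b) shows that they all have the same *weighted* order, which is what our main inequality needs.

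**Theorem 2.2.** *Let $a_1,\dots,a_d,\Lambda$ be positive integers. Let $F$ be a linear combination of Hermite products $H_\nu$ on $\mathbb R^d$ with $\sum_ja_j\nu_j=\Lambda$. If $\xi$ is standard normal in $\mathbb R^d$, then for every $t>0$,*
$$P\big(|F(\xi)|>t\|\nabla F(\xi)\|\big)\le\frac{\sqrt{2/\pi}}{t}.$$

### 2.2. Multi-sample U-statistics: JEL

Garg et al. regard $U$ as a U-statistic of degree $m$ in the pooled sample and delete one observation at a time. In our notation their pseudo-values are
$$V_{ij}=n\big(U-\beta_iU^{(-ij)}\big),\qquad \beta_i=\frac{(n-1)(n_i-m_i)}{(n-m)\,n_i},$$
with $EV_{ij}=n(1-\beta_i)\theta$. The JEL ratio is
$$R(\theta)=\max\Big\{\prod_{i,j}np_{ij}:\ p_{ij}\ge0,\ \sum_{i,j}p_{ij}=1,\ \sum_{i,j}p_{ij}\big(V_{ij}-n(1-\beta_i)\theta\big)=0\Big\},$$
with $R(\theta)=0$ if the constraints cannot be met. Let $\ell=-2\log R(\theta)$ at the true parameter. The confidence set with critical value $c$ has coverage $P(\ell\le c)$.

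**Lemma 2.1.** *Under (A) and (2.1), both $\ell$ and $(U-\theta)^2/\hat\sigma^2$ converge in distribution to $F^2/\|\nabla F\|^2$, with $F$ given by (2.2).*

Our main result is the following lower bound.

**Theorem 2.3.** *Under (A), for every $c>0$,*
$$\liminf P(\ell\le c)\ \ge\ 1-\sqrt{\frac{2}{\pi c}} .$$

To see how much room for improvement is left, let $\Phi$ be the standard normal distribution function, and put
$$G(c)=2\Phi(\rho)-1+2\{1-\Phi(1/\rho)\},\qquad \rho=\sqrt{c+1}-\sqrt c .$$
As $c\to\infty$ we have $\rho\sim1/(2\sqrt c)$, so that
$$G(c)\sim\frac12\sqrt{\frac{2}{\pi c}}. \tag{2.3}$$

**Theorem 2.4.** *(a) For any degrees with $\max_im_i\ge2$, there are distributions and a bounded kernel of positive variance such that $P(\ell>c)\to G(c)$ for every $c>0$, whenever $\min_in_i\to\infty$.*

*(b) There is an absolute constant $c_0$ with the following property. Suppose that (A) holds, that all ratios $n_i/n_{i'}$ are bounded, and that $h$ has a nonzero projection of order one or two. Then $\limsup P(\ell>c)\le G(c)$ for all $c\ge c_0$.*

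The example in (a) is the familiar product kernel. Theorem 2.3 shows that, for large $c$, no kernel of any order is worse by more than a factor $2+o(1)$. Part (b) shows that the example is exactly extremal in the class described there.

**Corollary 2.5.** *Fix degrees with $\max_im_i\ge2$, and let $0<\alpha\le1/2$. Let $c^*(\alpha)$ be the infimum of the constants $c$ such that $\liminf P(\ell\le c)\ge1-\alpha$ whenever (A) holds. With $w=\Phi^{-1}((1+\alpha)/2)$,*
$$\frac14\Big(\frac1w-w\Big)^2\le c^*(\alpha)\le\frac{2}{\pi\alpha^2}.$$
*The left side is asymptotic to $1/(2\pi\alpha^2)$ as $\alpha\to0$.*

*Proof.* The upper bound is Theorem 2.3. For the lower bound, note that $\sqrt c=(1/\rho-\rho)/2$. If $c$ is below the left side, then $\rho>w$, and so $G(c)>2\Phi(w)-1=\alpha$. Now apply Theorem 2.4(a). Finally, $w\sim\alpha\sqrt{\pi/2}$. ∎

By comparison, the chi-square critical value grows only like $2\log(1/\alpha)$.

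**Remark 2.6.**

(i) If all $k$ first-order projections are nonzero, then $b_{\mathbf r}=0$ for $|\mathbf r|\ge2$. Hence $F$ is linear and $\ell\xrightarrow{d}\chi_1^2$. The sample-size condition of Garg et al. can therefore be replaced by $\min_in_i\to\infty$. If their sample-size condition is kept, one nonzero first-order projection suffices.

(ii) The proofs use $\ell$ only through Lemma 2.1, so Theorems 2.3 and 2.4 also hold for $(U-\theta)^2/\hat\sigma^2$. Under (A), the interval $U\pm\sqrt{2/\pi}\,\hat\sigma/\alpha$ thus has asymptotic coverage at least $1-\alpha$. Its length is $O_p(s_n)$, the order of the standard deviation of $U$, whatever the degeneracy.

## 3. Application: energy tests for three samples

Garg et al. suggest applying JEL to energy statistics (Rizzo and Székely, 2016), for example to compare species distributions in three habitats. Consider the kernel of degree $(2,2,2)$ obtained by summing
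$$e(x_1,x_2;y_1,y_2)=\frac12\sum_{a,b=1}^2\|x_a-y_b\|-\|x_1-x_2\|-\|y_1-y_2\|$$
over the three pairs of samples.

Suppose that the populations share a non-constant law with a finite second moment. Put $g(x)=E\|x-\mathbf X\|$ and $\mu=Eg(\mathbf X)>0$. Then $\theta=0$ and
$$E(e\mid x_1,x_2)=g(x_1)+g(x_2)-\|x_1-x_2\|-\mu .$$
This function has mean zero in $x_2$, so all first-order projections vanish and the Wilks theorem does not apply. It is continuous and has mean $\mu>0$ along the diagonal, so a second-order projection is nonzero. Hence Theorem 2.3 applies, and so does Theorem 2.4(b) for comparable sample sizes.

For presence–absence data the limits are explicit. On $\{0,1\}$ we have $|x-y|=(x-y)^2$. In terms of the centred observations,
$$e=2x_1x_2+2y_1y_2-(x_1+x_2)(y_1+y_2).$$
If $n_1=n_2=n_3$, then $F$ is proportional to
$$\sum_i(\xi_i^2-1)-\sum_{i<i'}\xi_i\xi_{i'}=\tfrac32(Q-2),\qquad Q=\sum_i(\xi_i-\bar\xi)^2\sim\chi_2^2 .$$
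Since $\|\nabla Q\|^2=4Q$, we obtain $\ell\xrightarrow{d}(Q-2)^2/(4Q)$.

If instead $n_1/n_2\to0$ and $n_1/n_3\to0$, then $F$ is proportional to $\xi_1^2-1$, and $P(\ell>c)\to G(c)$. So the tail in Theorem 2.4(a) occurs in an ordinary testing problem.

## 4. Numerical values

Table 1 evaluates the formulas above; no simulation is involved. The three coverage rows use the chi-square critical value.

**Table 1.** Asymptotic coverage and critical values.

| Nominal level | 90% | 95% | 99% |
|---|---|---|---|
| Coverage guaranteed by Theorem 2.3 | 51.4% | 59.2% | 69.0% |
| Coverage in Theorem 2.4(a) | 77.9% | 81.0% | 85.1% |
| Coverage for the energy kernel (binary data, equal sizes) | 87.1% | 90.1% | 93.6% |
| Chi-square critical value | 2.71 | 3.84 | 6.63 |
| Lower bound on $c^*(\alpha)$ | 15.3 | 63.0 | 1590 |
| Upper bound on $c^*(\alpha)$ | 63.7 | 254.7 | 6367 |

## 5. Concluding remarks

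For a fixed, non-constant, square-integrable kernel, no amount of degeneracy or imbalance can push the asymptotic coverage of a 95% JEL interval below 59%. Once some degree is at least two, restoring the nominal level for all kernels with a constant critical value requires a value of order $\alpha^{-2}$. This order also suffices.

The results have three limits. First, they are pointwise and do not cover kernels or populations that change with the sample sizes. Second, we claim no sharpness for degree $(1,\dots,1)$, which includes the volume under the ROC surface, although Theorem 2.3 applies there. Third, the factor of two remains open outside the setting of Theorem 2.4(b). We have not computed $c_0$, so that theorem does not establish exact extremality at the usual levels.

## Appendix A: Proofs of Theorem 2.1 and Lemma 2.1

For a kernel $g$, let $D(g)$ be the vector with entries $U(g)-U^{(-ij)}(g)$. We begin with two lemmas.

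**Lemma A.1.** *Let $g$ be a square-integrable canonical kernel of degree $\mathbf r\in\mathcal R$, and let $n_i\ge2m_i$ for all $i$. Then*
$$EU(g)^2+E\|D(g)\|^2\le C\,\mathbf n^{-\mathbf r}Eg^2,$$
*where $C$ depends only on $m_1,\dots,m_k$.*

*Proof.* Distinct summands of $U(g)$ are orthogonal, so $EU(g)^2=Eg^2/\prod_i\binom{n_i}{r_i}$. The same formula gives $E\{U^{(-ij)}(g)^2\}=\frac{n_i}{n_i-r_i}EU(g)^2$.

Since $U(g)$ is the average over $j$ of the $U^{(-ij)}(g)$, exchangeability gives $E\{U(g)U^{(-ij)}(g)\}=EU(g)^2$. Hence
$$E\sum_jD_{ij}(g)^2=\frac{n_ir_i}{n_i-r_i}\,EU(g)^2\le2r_i\,EU(g)^2.\qquad∎$$

Fix $K$. For $u\le K$, put $z_{iju}=\phi_{iu}(\mathbf X_{ij})/\sqrt{n_i}$ and $Z_{iu}=\sum_jz_{iju}$. As the $\phi_{iu}$ are centred and orthonormal,
$$Z\xrightarrow{d}(\xi_{iu})_{u\le K},\qquad \sum_jz_{iju}z_{iju'}\xrightarrow{p}\delta_{uu'},\qquad\max_j|z_{iju}|\xrightarrow{p}0. \tag{A.1}$$

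**Lemma A.2.** *Let $\nu$ have type $\mathbf r$ and be supported on $u\le K$. Then*
$$\mathbf n^{\mathbf r/2}U(e_\nu)=H_\nu(Z)+o_p(1),\qquad \sum_{i,j}\Big(\mathbf n^{\mathbf r/2}D_{ij}(e_\nu)-\sum_uz_{iju}\,\partial_{iu}H_\nu(Z)\Big)^2=o_p(1).$$

*Proof.* Form a product with $\nu_{iu}$ factors $z_{i\cdot u}$ for each $(i,u)$. Let $S_\nu$ be its sum over all assignments of distinct observations to the factors, with $S_0=1$. Let $S_\nu^{(-ij)}$ be the same sum without $\mathbf X_{ij}$, and let $1_{iu}$ denote a unit array. Then
$$S_\nu-S_\nu^{(-ij)}=\sum_u\nu_{iu}\,z_{iju}\,S^{(-ij)}_{\nu-1_{iu}},\qquad S_{\nu+1_{iu}}=\sum_jz_{iju}\,S_\nu^{(-ij)}. \tag{A.2}$$

We show by induction on the number of factors that $S_\nu$ and all the $S_\nu^{(-ij)}$ equal $H_\nu(Z)+o_p(1)$, uniformly in $(i,j)$. This is clear for $\nu=0$. Suppose that it holds for at most $r$ factors. Since $\partial_{iu}H_\nu=\nu_{iu}H_{\nu-1_{iu}}$, the first identity in (A.2) gives, for $\nu$ with at most $r+1$ factors,
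$$S_\nu-S_\nu^{(-ij)}=\sum_uz_{iju}\{\partial_{iu}H_\nu(Z)+o_p(1)\},\quad\text{uniformly in }(i,j). \tag{A.3}$$
By (A.1), this difference is uniformly $o_p(1)$. For $\nu$ with $r$ factors, insert (A.3) into the second identity in (A.2) and use (A.1):
$$S_{\nu+1_{iu}}=Z_{iu}H_\nu(Z)-\partial_{iu}H_\nu(Z)+o_p(1)=H_{\nu+1_{iu}}(Z)+o_p(1).$$
The last step is the Hermite recursion. This completes the induction.

Let $\kappa=\prod_in_i^{r_i}(n_i-r_i)!/n_i!$, which tends to 1. Then $\mathbf n^{\mathbf r/2}U(e_\nu)=\kappa S_\nu$ and
$$\mathbf n^{\mathbf r/2}D_{ij}(e_\nu)=\kappa\big(S_\nu-S_\nu^{(-ij)}\big)-\frac{\kappa r_i}{n_i-r_i}S_\nu^{(-ij)}.$$
The squares of the last terms sum to $O_p(1/\min_in_i)$. The lemma now follows from (A.3) and (A.1). ∎

**Proof of Theorem 2.1.** (a) Keep only the $\nu$ supported on $u\le K$ in the expansions of the $h_{\mathbf r}$. Denote the resulting versions of $U-\theta$, $D$ and $F$ by $U_K$, $D_K$ and $F_K$. By Lemma A.2, (A.1) and (2.1),
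$$s_n^{-1}\Big(U_K,\ \|D_K\|,\ \max_{i,j}|D_{K,ij}|\Big)\xrightarrow{d}\big(F_K,\ \|\nabla F_K\|,\ 0\big).$$
By Lemma A.1,
$$\lim_{K\to\infty}\limsup_{n}\ s_n^{-2}E\big\{(U-\theta-U_K)^2+\|D-D_K\|^2\big\}=0 .$$
Also $F_K\to F$ and $\nabla F_K\to\nabla F$ in $L^2$. The stated convergence follows by the usual approximation argument (Billingsley, 1999, Theorem 3.2).

Next, Carbery and Wright (2001) proved that a nonzero polynomial $Q$ of degree at most $m$ in independent standard normal variables satisfies
$$P\big\{|Q|<\varepsilon(EQ^2)^{1/2}\big\}\le Cm\,\varepsilon^{1/m},$$
with $C$ absolute. The inequality passes to nonzero $L^2$ limits of such polynomials. Since some $b_{\mathbf r}$ equals 1, some $\partial_{iu}F$ is a nonzero limit of this kind. It is therefore nonzero almost surely.

(b) Let $\mathcal E\subset\mathbb R^k$ be spanned by the differences $\mathbf r-\mathbf r'$ with $b_{\mathbf r},b_{\mathbf r'}>0$. By (2.1), the vector $(\log n_1,\dots,\log n_k)$ has a bounded inner product with each such difference. Its orthogonal projection on $\mathcal E$ is therefore bounded.

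All its coordinates tend to infinity, so its projection on $\mathcal E^\perp$ eventually has positive coordinates. The space $\mathcal E^\perp$ is defined by integer equations, so its rational points are dense in it. Hence it contains a vector $(a_1,\dots,a_k)$ of positive integers. For this vector, $\sum_ia_ir_i$ takes one positive value on $\{\mathbf r:b_{\mathbf r}>0\}$. ∎

**Proof of Lemma 2.1.** Since $\hat\sigma^2=\{1+o(1)\}\|D\|^2$, the claim for the Studentized statistic follows from Theorem 2.1(a). For $\ell$ we use the expansion of Owen (1990) in a scale-free form. Put
$$y_{ij}=\frac{V_{ij}-EV_{ij}}{n}=\beta_iD_{ij}+(1-\beta_i)(U-\theta).$$
Directly from the definition, $1-\beta_i=O(1/n_i)$ and $\sum_in_i(1-\beta_i)=1$. Hence $\sum y_{ij}=U-\theta$ and $\|y-D\|=o_p(s_n)$.

With probability tending to one, $y\ne0$. Let $x=y/\|y\|$, $T=\sum x_{ij}$ and $M=\max|x_{ij}|$. Theorem 2.1(a) gives $T\xrightarrow{d}F/\|\nabla F\|$ and $M=o_p(1)$.

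If the $x_{ij}$ were all nonnegative or all nonpositive, we would have $1=\sum x_{ij}^2\le M|T|$. So both signs occur with probability tending to one. On that event, Lagrange duality gives
$$\ell=2\max_\lambda\sum_{i,j}\log(1+\lambda x_{ij}),$$
where $\lambda$ ranges over the values for which all the logarithms are defined.

When $|\lambda|M\le1/2$, the sum differs from $\lambda T-\lambda^2/2$ by at most $|\lambda|^3M$. This error is $o_p(1)$ uniformly on $|\lambda-T|\le1$. By concavity, the maximum lies in that interval with probability tending to one. Thus $\ell=T^2+o_p(1)$. ∎

## Appendix B: Proofs of Theorems 2.2 and 2.3

Let $F$ be as in Theorem 2.2, and fix $t,\delta>0$. Choose a smooth nondecreasing function $\chi$ that equals 0 on $(-\infty,t^2]$ and 1 on $[t^2+\delta,\infty)$. Define
$$\omega=\frac{F^2}{\|\nabla F\|^2+\delta},\qquad g=\chi(\omega),\qquad I=E\Big[\Big(\sum_ja_j^2\,\{\partial_jg(\xi)\}^2\Big)^{1/2}\Big].$$
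The next two lemmas bound $I$ from below and from above, each time by a multiple of $\Lambda$.

**Lemma B.1.** $I\ge t\Lambda\,Eg(\xi)$.

*Proof.* Let $L=\sum_ja_j(\partial_j^2-x_j\partial_j)$. The Hermite equation $H_r''-xH_r'=-rH_r$ gives $LF=-\Lambda F$. Hence, on $\{F\ne0\}$,
$$-L\log|F|=\Lambda+\sum_ja_j\Big(\frac{\partial_jF}{F}\Big)^2\ge\Lambda .$$

On the support of $g$ we have $F^2\ge t^2\delta$ and $\|\nabla F\|/|F|\le1/t$. The functions $f_j=g\,\partial_jF/F$, extended by zero, are therefore smooth and bounded, and their derivatives grow at most polynomially. Gaussian integration by parts gives $E\{\partial_jf_j(\xi)-\xi_jf_j(\xi)\}=0$. Multiplying by $a_j$ and summing, we obtain
$$\Lambda\,Eg\le-E\big(g\,L\log|F|\big)=E\sum_ja_j\,\partial_jg\,\frac{\partial_jF}{F}\le\frac It .$$
The last step is the Cauchy–Schwarz inequality in $\mathbb R^d$. ∎

The second lemma adapts the argument of Kane (2011) by rotating each coordinate at a speed equal to its weight.

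**Lemma B.2.** $I\le\Lambda\sqrt{2/\pi}$.

*Proof.* Let $\eta$ be an independent copy of $\xi$. For $0\le s\le2\pi$, put
$$\xi_j(s)=\xi_j\cos(a_js)+\eta_j\sin(a_js),\qquad \eta_j(s)=-\xi_j\sin(a_js)+\eta_j\cos(a_js).$$
For each $s$, the vectors $\xi(s)$ and $\eta(s)$ are independent and standard normal. Moreover,
$$\frac{d}{ds}g(\xi(s))=\sum_ja_j\,\partial_jg(\xi(s))\,\eta_j(s).$$
Given $\xi(s)$, this derivative is centred normal with variance $\sum_ja_j^2\{\partial_jg(\xi(s))\}^2$. Therefore
$$E\int_0^{2\pi}\Big|\frac{d}{ds}g(\xi(s))\Big|\,ds=2\pi\sqrt{2/\pi}\;I. \tag{B.1}$$

Now fix $\xi$ and $\eta$. Every monomial $x^\mu$ occurring in $F$ or in a partial derivative of $F$ satisfies $\sum_ja_j\mu_j\le\Lambda$. So for each real $y$, the function
$$s\longmapsto F(\xi(s))^2-y\big\{\|\nabla F(\xi(s))\|^2+\delta\big\}$$
is a trigonometric polynomial of degree at most $2\Lambda$. It either vanishes identically or has at most $4\Lambda$ zeros in $[0,2\pi)$.

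Thus the real-analytic function $\omega(\xi(s))$ is either constant or takes each value at most $4\Lambda$ times. In the first case the integral in (B.1) is zero. In the second, a change of variables on each interval of monotonicity gives
$$\int_0^{2\pi}\Big|\frac{d}{ds}g(\xi(s))\Big|\,ds=\int\chi'(y)\,\#\{s\in[0,2\pi):\omega(\xi(s))=y\}\,dy\le4\Lambda .$$
By (B.1), $I\le4\Lambda/(2\pi\sqrt{2/\pi})=\Lambda\sqrt{2/\pi}$. ∎

**Proof of Theorem 2.2.** The factor $\Lambda$ cancels between Lemmas B.1 and B.2, leaving $Eg(\xi)\le\sqrt{2/\pi}/t$. As $\delta\to0$, $g$ tends to 1 at every point where $|F|>t\|\nabla F\|$. Fatou's lemma completes the proof. ∎

**Proof of Theorem 2.3.** Take a subsequence along which $P(\ell>c)$ tends to its upper limit and (2.1) holds. Let $F$ be given by (2.2), and let $F_K$ be its truncation from Appendix A.

Give each variable $\xi_{iu}$ the weight $a_i$ from Theorem 2.1(b). Then $F_K$ satisfies the hypothesis of Theorem 2.2. Since $(F_K,\|\nabla F_K\|)\to(F,\|\nabla F\|)$ in probability,
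$$P\big(|F|>t\|\nabla F\|\big)\le\liminf_KP\big(|F_K|>t\|\nabla F_K\|\big)\le\frac{\sqrt{2/\pi}}{t}.$$
By Lemma 2.1, for every $0<t<\sqrt c$,
$$\limsup P(\ell>c)\le P\big(F^2/\|\nabla F\|^2\ge c\big)\le\frac{\sqrt{2/\pi}}{t}.$$
Let $t\uparrow\sqrt c$. ∎

## Appendix C: Proof of Theorem 2.4

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent standard normal variables, with density $\varphi$. In this appendix, $C$ denotes absolute constants. For $t>0$, $r\in\mathbb R$ and $v\ge0$, put
$$\Psi(r,v)=P\Big(|\zeta^2-1+r|>2t\sqrt{\zeta^2+v}\Big).$$
For $r<1$, let $\rho_r=\sqrt{t^2+1-r}-t$, so that $\rho_r^2+2t\rho_r=1-r$. Solving the quadratic inequalities gives
$$\Psi(r,0)=P(|\zeta|<\rho_r)+P(|\zeta|>\rho_r+2t). \tag{C.1}$$
Since $\rho_0+2t=1/\rho_0$, we have $\Psi(0,0)=G(t^2)$.

**Lemma C.1.** *For each $t\ge2$ there is $d_t\in[-1,1]$ such that, for all $r\in\mathbb R$ and $v\ge0$,*
$$\Psi(r,v)\le G(t^2)+d_t\,r+\frac{Cr^2}{t}+40r^4-\frac{\varphi(1)}{10}\min\Big(tv,\frac1t\Big).$$

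*Proof.* If $|r|>1/2$, then $40r^4\ge2+|r|$, and the right side is at least 1 for any $d_t\in[-1,1]$.

Suppose that $|r|\le1/2$. Then $1/(5t)\le\rho_r\le1/t$. The first two derivatives of $\rho_r$ in $r$ are bounded in absolute value by $1/(2t)$ and $1/(4t^3)$. Taylor's theorem applied to (C.1) gives
$$\Psi(r,0)\le G(t^2)+d_t\,r+Cr^2/t,\qquad d_t=\partial_r\Psi(0,0)\in[-1,1]. \tag{C.2}$$

The event defining $\Psi(r,v)$ is contained in the one defining $\Psi(r,0)$. Write $\rho=\rho_r$ and $v'=\min(v,\rho^2)$, and suppose that $\rho^2-v'/2\le\zeta^2<\rho^2$. Then
$$0<1-r-\zeta^2\le2t\rho+\frac{v'}2\le2t\Big(\rho+\frac{v'}{6\rho}\Big)\le2t\sqrt{\rho^2+v'/2}\le2t\sqrt{\zeta^2+v}.$$
These values of $\zeta$ belong to the larger event but not to the smaller one. They form two intervals in $[-1,1]$, each of length at least $v'/(4\rho)$. Hence
$$\Psi(r,0)-\Psi(r,v)\ge\frac{\varphi(1)}{2}\min\Big(\frac v\rho,\rho\Big)\ge\frac{\varphi(1)}{10}\min\Big(tv,\frac1t\Big).$$
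Combine this with (C.2). ∎

**Lemma C.2.** *There is an absolute constant $t_0$ with the following property. For a nonzero square-summable real sequence $(\lambda_j)$, let $F=\sum\lambda_j(\zeta_j^2-1)$ and $S=\sum\lambda_j^2\zeta_j^2$. Then $P(|F|>2t\sqrt S)\le G(t^2)$ for all $t\ge t_0$.*

*Proof.* After reordering and dividing by an entry of largest absolute value, we may assume that $\lambda_1=1\ge|\lambda_j|$. Let $t\ge2$, and put $\varepsilon^2=\sum_{j\ge2}\lambda_j^2$ and $\tau^2=1+\varepsilon^2$. We use that $F$ is centred and that its $r$th cumulant, for $r\ge2$, is $2^{r-1}(r-1)!\sum\lambda_j^r$.

*Case 1: $\varepsilon^2\ge1/t$.* The cumulant formula gives $EF^8\le C\tau^8$, so
$$P(|F|>2t^{1/6}\tau)\le Ct^{-4/3}.$$
Outside this event, $|F|>2t\sqrt S$ implies $S<x$, where $x=\tau^2t^{-5/3}$. Now
$$2\sum_{j<j'}\lambda_j^2\lambda_{j'}^2=\tau^4-\sum\lambda_j^4\ge\tau^4-\tau^2=\tau^2\varepsilon^2 .$$
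It follows that
$$P(S<x)\le e\,Ee^{-S/x}=e\prod_j\Big(1+\frac{2\lambda_j^2}{x}\Big)^{-1/2}\le\frac{e\,x}{\big(4\sum_{j<j'}\lambda_j^2\lambda_{j'}^2\big)^{1/2}}\le\frac{e\,\tau}{\sqrt2\,\varepsilon}\,t^{-5/3}.$$
Since $\tau/\varepsilon\le\sqrt{1+t}$, the total probability is at most $Ct^{-7/6}$. By (2.3), this is below $G(t^2)$ once $t$ exceeds an absolute constant.

*Case 2: $\varepsilon^2<1/t$.* If $\varepsilon=0$, the probability equals $G(t^2)$. Otherwise, put $A=\sum_{j\ge2}\lambda_j(\zeta_j^2-1)$ and $B=\sum_{j\ge2}\lambda_j^2\zeta_j^2$. Conditioning on $\zeta_2,\zeta_3,\dots$ gives $P(|F|>2t\sqrt S)=E\Psi(A,B)$. We have
$$EA=0,\quad EA^2=2\varepsilon^2,\quad EA^4\le60\varepsilon^4\le\frac{60\varepsilon^2}{t},\quad EB=\varepsilon^2,\quad EB^2\le3\varepsilon^4 .$$
By the Paley–Zygmund inequality, $P(B\ge\varepsilon^2/2)\ge1/12$. On this event $\min(tB,1/t)\ge\varepsilon^2$. Taking expectations in Lemma C.1 yields
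$$E\Psi(A,B)\le G(t^2)+\varepsilon^2\Big(\frac Ct-\frac{\varphi(1)}{120}\Big).$$
This is at most $G(t^2)$ once $t$ exceeds an absolute constant. ∎

**Proof of Theorem 2.4.** (a) Relabel the samples so that $m_1\ge2$. Under $P_1$, let the first coordinate equal $\pm1$ with equal probabilities. Let $x_1,\dots,x_{m_1}$ be the signs of the first coordinates of the arguments from sample 1, and take $h=\sum_{a<b}x_ax_b$.

Then $\mathcal R=\{(2,0,\dots,0)\}$, so (2.1) holds for every sequence of sample sizes, and $F$ is a nonzero multiple of $\zeta^2-1$. By Lemma 2.1,
$$\ell\xrightarrow{d}\frac{(\zeta^2-1)^2}{4\zeta^2}.$$
By (C.1), this limit has the continuous tail function $G$.

(b) Pass to a subsequence along which $P(\ell>c)$ tends to its upper limit and (2.1) holds. The sample sizes are comparable, so $b_{\mathbf r}>0$ exactly when $|\mathbf r|$ is minimal in $\mathcal R$. By assumption, this minimum is 1 or 2.

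If it is 1, the limit of $\ell$ is $\chi_1^2$. By (2.3), its tail is below $G(c)$ once $c$ exceeds an absolute constant.

If it is 2, number the Gaussian coordinates in a single sequence. Then $F=\sum_{a,b}\Gamma_{ab}(\xi_a\xi_b-\delta_{ab})$ and $\nabla F=2\Gamma\xi$ for a nonzero symmetric Hilbert–Schmidt matrix $\Gamma$. Diagonalizing $\Gamma$ gives
$$F=\sum_j\lambda_j(\zeta_j^2-1),\qquad\|\nabla F\|^2=4\sum_j\lambda_j^2\zeta_j^2 .$$
Lemmas 2.1 and C.2 give $\limsup P(\ell>c)\le G(t^2)$ whenever $t_0\le t<\sqrt c$. Letting $t\uparrow\sqrt c$ proves the claim for $c>t_0^2$. ∎
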